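# The Approximation Threshold of Stackelberg Equilibria in Large Games with Local Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two-player games whose payoffs are sums of explicitly given local games, and in which each player can optimize a linear function over a possibly exponential strategy set. This structure suffices to solve zero-sum games. Blum, Haghtalab, Hajiaghayi and Seddighin showed that it also yields Stackelberg equilibria in one class of general-sum games, while another class is APX-hard.

We determine what it yields for every choice of local games, in the worst case over the strategy sets and the number of copies of those games. Every finite list $\Gamma$ of local games has a threshold curve $s_\Gamma$. Whenever the Stackelberg value is at least $c$, one linear program finds a commitment worth at least $s_\Gamma(c)$. For every $s>s_\Gamma(c)$, distinguishing value at least $c$ from value at most $s$ is NP-hard, and it requires exponentially many oracle calls. These results hold whether or not the leader may pay incentives to the follower. In both cases we also classify the lists $\Gamma$ that can be solved exactly. No other list admits an additive approximation scheme unless P = NP.

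## 1 Introduction

In a Stackelberg game, a leader announces a mixed strategy and a follower best-responds to it. The optimal announcement can be found by solving one linear program for each pure strategy of the follower [9]. In applications, however, a pure strategy is often a route, a schedule or an allocation, and both players have exponentially many.

Such games usually have two helpful features. Their payoffs add up over small local interactions, such as targets or battlefields. In addition, each player can optimize a linear function over its own strategies. In zero-sum games, these features give a polynomial time algorithm [1].

Blum, Haghtalab, Hajiaghayi and Seddighin [4] asked what happens in general-sum games. They solved *Incentive Games*, in which the leader may pay the follower, and proved that the *Permuted Matching* game is APX-hard. Their two examples raise two general questions. Which payoffs make optimal commitment tractable? For the remaining payoffs, how much can an efficient leader secure? We answer both questions for every class of games specified by a list of local payoffs.

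### 1.1 Our Results and Contributions

A *template* $\Gamma$ is a finite list of bimatrix games. A *$\Gamma$-game* consists of $N$ copies of each game in the list, together with an arbitrary set of allowed action profiles for each player. Security games, discrete Colonel Blotto with unary budgets, and both games of [4] have this form with $N=1$.

**One algorithm for all templates.** In Section 3, we relax the game by letting the players correlate their actions separately in each local game. The leader solves this relaxation and commits to its own marginals. If the Stackelberg value is at least $c$, this commitment earns at least $s_\Gamma(c)$, a quantity defined from the local games alone (Theorem 1).

**Matching hardness.** In Section 4, we show that this guarantee is optimal for every $\Gamma$ and every $c$. Improving it by any constant is NP-hard, even when each player only makes independent choices from menus of constant size (Theorem 4). It also requires $2^{\Omega(N)}$ oracle calls, with no complexity assumption. When incentives are allowed and every local game has small stakes, a version of the oracle bound holds already for $N=1$ (Theorem 5).

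**Exactly solvable games.** Let $(A_i,B_i)$ be the leader's and follower's matrices in $\Gamma$. A matrix is *separable* if it is a function of the row plus a function of the column. We call $\Gamma$ *$\lambda$-competitive* if every $A_i+\lambda B_i$ depends only on the leader's action. Section 5 shows that the algorithm is exact in the following cases.

| Model | Exactly solvable templates |
|---|---|
| Without incentives | $\lambda$-competitive for some $\lambda\ge 0$, or all $A_i$ and $B_i$ separable |
| With incentives | $\lambda$-competitive for some $\lambda\in[0,1]$, or all $A_i+B_i$ separable |

For every other template, approximation within some additive constant is NP-hard (Theorem 7). For $2\times2$ local games, this remains true when both players choose perfect matchings (Theorem 9).

Incentive Games have separable $A_i+B_i$. Thus, unless P = NP, the structure found in [4] is the only one for which incentives turn a hard template into an easy one. Incentives can also have the opposite effect. With actions $p,q\in\{0,1\}$, the local game $(2pq,-pq)$ is easy without incentives and hard with them.

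**Security games.** Appendix A evaluates the threshold for security games with simultaneous attacks. Suppose the defender values each target between $1$ and $\rho$ times as much as the attacker does. Without incentives, the optimal approximation ratio over such games is $1/\rho$. With incentives, the optimal additive error is one quarter of the total difference between the players' values.

All of our lower bounds are worst case over strategy sets. Particular strategy sets may admit better algorithms. In particular, we do not determine the optimal ratio for Permuted Matching itself.

### 1.2 Related Work

**Zero-sum games.** Large zero-sum games can be solved through compact polytopes or optimization oracles [1, 14]. On zero-sum games, our program returns a minimax strategy.

**Smaller general-sum games.** Xu [23] relates equilibrium computation to the defender's optimization problem when the attacker chooses one target. Conitzer and Korzhyk [8] compute commitments through correlated strategies, and Čermák et al. [6] use correlation as a relaxation in extensive-form games. Our program combines this idea with the coarse incentive constraint of Moulin and Vial [18]. For $2\times2$ local games, its local variables are those of McCormick's relaxation [17].

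**Existing hardness results.** Besides [4], hardness is known for Bayesian games [9, 16], for multiple attacker resources [15], for shortest-path pricing within a factor $2-\epsilon$ [5, 7], and for bilevel linear programs with one leader variable [21]. Each of these results concerns a particular class. We know of no earlier result that gives the approximation threshold, or the exactly solvable cases, for all local payoffs.

**From gaps to hardness.** Raghavendra [19] turned every gap of a relaxation into a lower bound for constraint satisfaction. Vondrák [22] and Dobzinski and Vondrák [10] did so for submodular maximization. We follow this paradigm. Our gadget uses the long code [3], much as Feige [11] uses partition systems. Since the strategy sets contain only codewords, no dictatorship test is needed and ordinary Label Cover suffices.

## 2 Preliminaries

For $z\in\mathbb R^2$, we write $z_L$ and $z_F$ for the payoffs of the leader and the follower, and $z_W=z_L+z_F$ for the welfare. A *local game* $G$ assigns a rational pair $G(a,b)=(A(a,b),B(a,b))$ to each row $a$ and column $b$. We extend $G$ to distributions by expectation.

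Fix a template $\Gamma=(G_1,\dots,G_m)$. A $\Gamma$-game of *multiplicity* $N$ has $mN$ *battlefields*, $N$ for each $G_i$. We denote the local game at battlefield $e$ by $G_e$. The leader has a nonempty set $S_L$ of pure strategies, each choosing a row at every battlefield. The follower's set $S_F$ is defined in the same way with columns. The payoffs are
$$U(p,q)=\frac1N\sum_e G_e(p_e,q_e).$$

Each player has an *oracle*. Given weights on pairs (battlefield, action), it returns a pure strategy of maximum total weight. A strategy set is a *product set* if the battlefields are partitioned into blocks, and the player independently picks one item from an explicit menu for each block. Product sets have trivial oracles.

We identify mixed strategies with their marginals, which form polytopes $P$ and $Q$ with $0/1$ vertices. We use two facts from [12].

- An optimization oracle for such a polytope lets us separate over it, and decompose its rational points into vertices, in polynomial time.
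- A linear program whose constraints have polynomial bit size and can be separated in polynomial time can be solved in polynomial time.

A commitment $x\in P$ leaves the follower the payoff region $Z(x)=\{U(x,y):y\in Q\}$. For a compact set $Z\subset\mathbb R^2$, let $f(Z)=\max_{z\in Z}z_F$ and
$$\operatorname{out}(Z)=\max_{z\in\operatorname{conv}Z}\big[z_L-\varphi(f(Z)-z_F)\big].$$
Here $\varphi(r)$ is the leader's cost of making the follower accept regret $r$. We consider three models.

- **Plain.** $\varphi(0)=0$ and $\varphi(r)=\infty$ for $r>0$. This is the usual Stackelberg model, with ties broken in the leader's favor.
- **Incentive.** $\varphi(r)=r$, so $\operatorname{out}(Z)=\max_Z z_W-\max_Z z_F$. The leader may offer nonnegative payments on the follower's pure strategies. As in [4], inducing a strategy costs exactly its regret. We do not cap payments. The cap of $1$ in [4] does not affect the optimum of their game.
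- **Tolerant.** For a rational $\delta>0$, $\varphi(r)=0$ if $r\le\delta$ and $\varphi(r)=\infty$ otherwise. The follower accepts any mixed $\delta$-best response.

In each model, $\varphi$ is nondecreasing and lower semicontinuous. The commitment $x$ is worth $\operatorname{out}(Z(x))$, which can be computed by one oracle call and a linear program over $Q$. The *Stackelberg value* is $\mathrm{Val}=\sup_{x\in P}\operatorname{out}(Z(x))$. Results hold in all three models unless a model is named.

## 3 The Local Correlation Algorithm

We first define the threshold. A *configuration* of a local game is a pair $(\mu,j)$, where $\mu$ is a rational distribution on its cells and $j$ is a *default* column. Let $\mu^L$ and $\mu^F$ be the marginals of $\mu$. A *scenario* for $\Gamma$ consists of a multiplicity $N$ and a configuration $(\mu_e,j_e)$ for each of the $mN$ battlefields. It determines three payoff pairs:
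$$\alpha=\frac1N\sum_eG_e(\mu_e),\qquad \beta=\frac1N\sum_eG_e(\mu_e^L\otimes\mu_e^F),\qquad \gamma=\frac1N\sum_eG_e(\mu_e^L,j_e).$$
They arise, respectively, when the follower correlates with the leader, plays the same marginals independently, or plays the defaults. The *threshold* of $\Gamma$ is
$$s_\Gamma(c)=\inf\big\{\operatorname{out}(\beta,\gamma)\;:\;\text{scenarios with }\operatorname{out}(\alpha,\beta,\gamma)\ge c\big\},$$
where $\inf\emptyset=\infty$. No strategy sets appear in this definition.

**Example 3.1.** Let $\Gamma$ be the single game $(pq,pq)$ with $p,q\in\{0,1\}$, so both players want their sets to intersect. In the plain model, $\operatorname{out}$ is the largest available payoff. Every scenario satisfies $\beta_L\ge\frac1N\sum_e\mu_e(1,1)^2\ge\alpha_L^2$. Equality holds, with $\gamma=0$, if all $\mu_e$ equal one distribution on $\{(0,0),(1,1)\}$ and all defaults are $0$. Hence $s_\Gamma(c)=c^2$ for $c\in[0,1]$.

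**Theorem 1.** *Given the battlefields of a $\Gamma$-game and both oracles, one can find in polynomial time a commitment worth at least $s_\Gamma(c)$ for every $c\le\mathrm{Val}$. The template is part of the input.*

The algorithm places a joint distribution $\mu_e$ on the cells of every battlefield. It requires only that each player's marginals be feasible and that the follower prefer the correlated outcome, up to regret $r$, to each of its pure strategies. Write $U(\mu)=\frac1N\sum_eG_e(\mu_e)$, $\mu^L=(\mu^L_e)_e$ and $\mu^F=(\mu^F_e)_e$. We solve
$$
\begin{aligned}
\max_{\mu,\;r\ge0}\quad&U_L(\mu)-\varphi(r)\\
\text{s.t.}\quad&\mu^L\in P,\qquad \mu^F\in Q,\\
&U_F(\mu)+r\ge U_F(\mu^L,q)\quad\text{for all }q\in S_F,
\end{aligned}\tag{1}
$$
and commit to $x=\mu^L$. This is a linear program in each model, since the infinite values of $\varphi$ amount to the constraint $r=0$ or $r\le\delta$.

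**Lemma 2.** *Let $(\mu,r)$ be a rational optimal solution of (1), and let $x=\mu^L$. There is a scenario, of the same multiplicity as the game, with*
$$\operatorname{out}(\beta,\gamma)\le\operatorname{out}(Z(x))\le\mathrm{Val}\le\operatorname{out}(\alpha,\beta,\gamma).$$

*Proof.* Let $j\in S_F$ be a best response to $x$, and use the configurations $(\mu_e,j_e)$. Then $\alpha=U(\mu)$, $\beta=U(x,\mu^F)$ and $\gamma=U(x,j)$. The segment $[\beta,\gamma]$ lies in $Z(x)$, and both sets have maximum follower payoff $\gamma_F$. This proves the first inequality. The second holds by definition.

For the third, take any $x'\in P$ and $y'\in Q$. The distributions $x'_e\otimes y'_e$, with regret $f(Z(x'))-U_F(x',y')$, are feasible for (1). Hence $\mathrm{Val}\le\alpha_L-\varphi(r)$. Moreover $\beta_F\le\gamma_F\le\alpha_F+r$, so the regret of $\alpha$ in $\{\alpha,\beta,\gamma\}$ is at most $r$. Therefore $\alpha_L-\varphi(r)\le\operatorname{out}(\alpha,\beta,\gamma)$. ∎

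*Proof of Theorem 1.* We can separate over $P$ and $Q$, and one call to the follower's oracle separates the last family of constraints. So we can find a rational optimum of (1) and decompose $x$ into pure strategies in polynomial time. If $c\le\mathrm{Val}$, the scenario of Lemma 2 takes part in the infimum defining $s_\Gamma(c)$. Thus $s_\Gamma(c)\le\operatorname{out}(\beta,\gamma)\le\operatorname{out}(Z(x))$. ∎

## 4 Optimality of the Algorithm

We now show that every scenario gives a lower bound. We build games in which the follower can always obtain $\beta$ and $\gamma$, but it is hard to tell whether some commitment makes $\alpha$ available as well. The reductions pass through an auxiliary problem.

> **AGREEMENT**
>
> **Input:** A nonempty set of words $\mathcal A\subseteq[R]^M$, and a set $\mathcal B\subseteq([R]\cup\{0,*\})^M$ containing $0^M$ and $*^M$. Here $[R]=\{1,\dots,R\}$.
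>
> **Output:** $\operatorname{agr}(\mathcal A,\mathcal B)$, the largest fraction of positions in which a word of $\mathcal A$ agrees with a word of $\mathcal B$.

**Lemma 3.** *Fix $\Gamma$, $c$ and $s>s_\Gamma(c)$. There is an $\eta>0$, and for every $R$ a constant $K$, such that each instance of* AGREEMENT *defines a $\Gamma$-game of multiplicity $KM$ with the following properties.*

1. *The battlefields form $M$ groups. The players' pure strategies are encodings of the words in $\mathcal A$ and $\mathcal B$, and the actions on group $t$ are a fixed function of the $t$-th symbol.*
2. *If $\operatorname{agr}(\mathcal A,\mathcal B)=1$, then $\mathrm{Val}\ge c$.*
3. *If $\operatorname{agr}(\mathcal A,\mathcal B)\le\eta$, then $\mathrm{Val}\le s$.*

### 4.1 Hardness of approximation

We first derive NP-hardness from Lemma 3, and then prove the lemma.

**Theorem 4.** *For every template $\Gamma$, every $c$ and every $s>s_\Gamma(c)$, it is NP-hard to distinguish $\Gamma$-games with $\mathrm{Val}\ge c$ from those with $\mathrm{Val}\le s$. This holds even if both strategy sets are product sets with blocks and menus of constant size.*

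Since a commitment can be evaluated in polynomial time, it is also NP-hard to find one worth more than $s$ when $\mathrm{Val}\ge c$.

*Proof.* A Label Cover instance is a bipartite graph with a map $\pi_{uv}:[R']\to[R]$ on each edge. A labeling $\ell$ satisfies the edge $uv$ if $\pi_{uv}(\ell_u)=\ell_v$. For every $\eta>0$, there are constants $R,R'$ and a constant degree bound for which it is NP-hard to distinguish the following cases [2, 11, 20]: some labeling satisfies every edge, or no labeling satisfies more than an $\eta$ fraction.

Take $\eta$ from Lemma 3, and let the positions be the edges. Define
$$\mathcal A=\{(\pi_{uv}(\ell_u))_{uv}:\ell_u\in[R']\text{ for each left vertex }u\},$$
$$\mathcal B=\{(\ell_v)_{uv}:\ell_v\in[R]\cup\{0,*\}\text{ for each right vertex }v\}.$$
The symbols $0$ and $*$ never produce an agreement, so $\operatorname{agr}(\mathcal A,\mathcal B)$ equals the Label Cover value. By property 1, both strategy sets are product sets with one block per vertex, and they can be written down in polynomial time. Properties 2 and 3 complete the reduction. ∎

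*Proof of Lemma 3.* Fix a scenario $(\mu_e,j_e)_e$ of multiplicity $N_0$ with $\operatorname{out}(\alpha,\beta,\gamma)\ge c$ and $\operatorname{out}(\beta,\gamma)<s$. Let $H$ be a common denominator of all the $\mu_e$. Choose maps $a_e,b_e$ on $[H]$ such that $(a_e(h),b_e(h))$ has distribution $\mu_e$ when $h$ is uniform.

Create a battlefield $(t,e,\omega)$ with local game $G_e$ for every $t\in[M]$, every $e$, and every $\omega=(\omega_0,\dots,\omega_R)\in[H]^{R+1}$. Thus $K=N_0H^{R+1}$. On this battlefield:

- a leader word $w$ plays row $a_e(\omega_{w_t})$;
- a follower word $w'$ plays column $j_e$ if $w'_t=*$, and column $b_e(\omega_{w'_t})$ otherwise.

Fix $t$ and $e$, and let $\omega$ be uniform. If $w_t=w'_t$, the two actions have joint distribution $\mu_e$. If $w'_t\notin\{w_t,*\}$, they read different coordinates of $\omega$, so their distribution is $\mu_e^L\otimes\mu_e^F$. If $w'_t=*$, the row has distribution $\mu_e^L$ and the column is $j_e$. Consequently,
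$$U(w,w')=\theta\alpha+\sigma\gamma+(1-\theta-\sigma)\beta,\tag{2}$$
where $\theta$ is the fraction of agreements and $\sigma$ is the fraction of stars in $w'$. The words $0^M$ and $*^M$ show that $\beta,\gamma\in Z(x)$ for every commitment $x$.

Suppose $\operatorname{agr}=1$, and let the leader commit to a word in $\mathcal A\cap\mathcal B$. By (2), the payoff region is exactly $\operatorname{conv}\{\alpha,\beta,\gamma\}$. Hence $\mathrm{Val}\ge c$.

Suppose $\operatorname{agr}\le\eta$. By (2), every pure payoff lies in the compact convex set
$$C_\eta=[\beta,\gamma]+[0,\eta]\cdot(\alpha-\beta),$$
and so does every region $Z(x)$. Let $f_0=\max(\beta_F,\gamma_F)$ and
$$\psi(z)=z_L-\varphi\big(\max(0,f_0-z_F)\big).$$
Since $f(Z(x))\ge f_0$ and $\varphi$ is nondecreasing, $\operatorname{out}(Z(x))\le\max_{C_\eta}\psi$ for every $x$.

The function $\psi$ is upper semicontinuous, so the sets $C_\eta\cap\{\psi\ge s\}$ are compact and nested. Their intersection over $\eta>0$ is empty, because $\max_{C_0}\psi=\operatorname{out}(\beta,\gamma)<s$. Hence one of them is empty. The corresponding $\eta$ depends only on the scenario and on $s$, and it gives $\mathrm{Val}\le s$. ∎

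### 4.2 Oracle lower bounds

In this subsection, algorithms have unlimited computation and see the strategy sets only through the oracles. They may be randomized, and must succeed with probability at least $2/3$ for every pair of valid oracles.

**Theorem 5.**

1. *For every $\Gamma$, $c$ and $s>s_\Gamma(c)$, distinguishing $\mathrm{Val}\ge c$ from $\mathrm{Val}\le s$ requires $2^{\Omega(N)}$ oracle calls for infinitely many multiplicities $N$.*
2. *Consider the incentive model with $N=1$. Let $\epsilon>0$, and let $\Gamma$ consist of $m\ge C/\epsilon^2$ local games with entries in $[-1/m,1/m]$, where $C$ is a large absolute constant. Suppose the algorithm of Section 3 has additive error $g$ for some strategy sets. Then finding a commitment with additive error at most $g-\epsilon$ for all strategy sets requires $2^{\Omega(\epsilon^2m)}$ oracle calls.*

Both parts hide one correlated pair among many independent strategies. Let $(X^*,Y^*)$ be a random pair of action profiles. In the *unplanted* game, the leader's list holds $T$ samples from the distribution of $X^*$. The follower's list holds $T$ samples from the distribution of $Y^*$, together with some fixed strategies. All samples are independent of each other and of $(X^*,Y^*)$. The *planted* game adds $X^*$ and $Y^*$ to the lists. The oracles break ties using independent uniform priorities attached to the entries.

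**Lemma 6.** *An algorithm making $k$ oracle calls has the same transcript on the two games with probability at least $1-2k/T$.*

*Proof.* Fix the algorithm's coins, and consider the game in which only $X^*$ is added. Its $T+1$ leader entries, with their priorities, are independent and identically distributed, and they are independent of the follower's list. Condition on the follower's list and on the unordered collection of leader entries. This determines the transcript and leaves the added entry uniform. So the added entry is returned with probability at most $k/(T+1)$.

Until it is returned, this run coincides with the unplanted run. Therefore $X^*$ would win some query of the unplanted run with probability at most $k/T$. The same argument applies to $Y^*$. If neither event occurs, the planted and unplanted runs coincide. ∎

*Proof of Theorem 5.* For part 1, apply Lemma 3 with $R=\lceil2/\eta\rceil$. Let $X^*$ and $Y^*$ encode the same uniform word of $[R]^M$, and let the fixed strategies encode $0^M$ and $*^M$. The planted game has $\mathrm{Val}\ge c$.

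By Hoeffding's inequality, two independent words agree in more than an $\eta$ fraction of positions with probability at most $e^{-\eta^2M/2}$. For $T=\lfloor e^{\eta^2M/8}\rfloor$, the unplanted game therefore has $\mathrm{Val}\le s$ with probability $1-o(1)$. Lemma 6 gives $k=\Omega(T)=2^{\Omega(N)}$.

For part 2, Lemma 2 provides a scenario of multiplicity $1$ with $\operatorname{out}(\alpha,\beta,\gamma)\ge s_0+g$, where $s_0=\operatorname{out}(\beta,\gamma)$. Draw $(X^*_e,Y^*_e)$ from $\mu_e$ independently for each $e$, and let $j=(j_e)_e$ be the only fixed strategy. The expected payoff is $\alpha$ for the planted pair, $\beta$ for every other pair of random entries, and $\gamma$ against $j$.

Put $\xi=\epsilon/8$ and $T=\lfloor e^{\xi^2m/8}\rfloor$. By Hoeffding's inequality, both coordinates of all these payoffs are within $\xi$ of their expectations, except with probability at most $24T^2e^{-\xi^2m/2}\le0.01$. Outside this event, the formula $\operatorname{out}=\max z_W-\max z_F$ gives
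$$\mathrm{Val}\le s_0+3\xi\ \text{ in the unplanted game},\qquad \mathrm{Val}\ge s_0+g-3\xi\ \text{ in the planted game}.$$
In the planted game, a commitment with error at most $g-\epsilon$ is then worth at least $s_0+5\xi$. Two further oracle calls evaluate the commitment and so distinguish the games. Lemma 6 gives $k+2=\Omega(T)$. ∎

## 5 Exactly Solvable Games

This section concerns the plain and incentive models. In both, $\operatorname{out}$ is additive under Minkowski sums and commutes with positive scaling. In particular, $\operatorname{out}(Z+z)=\operatorname{out}(Z)+z_L$.

**Theorem 7.** *Call $\Gamma$* easy *in the following cases.*

- *Plain model: $\Gamma$ is $\lambda$-competitive for some $\lambda\ge0$, or all $A_i$ and $B_i$ are separable.*
- *Incentive model: $\Gamma$ is $\lambda$-competitive for some $\lambda\in[0,1]$, or all $A_i+B_i$ are separable.*

*If $\Gamma$ is easy, program (1) yields an optimal commitment in every $\Gamma$-game. Otherwise $s_\Gamma(c)<c$ for some $c$. In that case, approximating $\mathrm{Val}$ within some additive constant is NP-hard and requires exponentially many oracle calls.*

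The local games of Incentive Games are $(pq+C_ep,\,-pq+c_eq)$ with $p,q\in\{0,1\}$. Their welfare is separable, so Theorem 7 recovers the positive result of [4] and extends it to any leader strategy set with an oracle.

The proof reduces the classification to a question in the plane. Let $\mathcal I\subseteq\mathbb Q^2$ be the rational span of the *interactions*
$$G_i(a,b)+G_i(a',b')-G_i(a,b')-G_i(a',b),$$
and let $\mathcal D\supseteq\mathcal I$ be the rational span of the *column differences* $G_i(a,b')-G_i(a,b)$. Then:

- $\Gamma$ is $\lambda$-competitive exactly when $\mathcal D$ lies on the line $z_L=-\lambda z_F$;
- all $A_i$ and $B_i$ are separable exactly when $\mathcal I=\{0\}$;
- all $A_i+B_i$ are separable exactly when $z_W=0$ on $\mathcal I$.

**Lemma 8.** *If $\Gamma$ is not easy, there are a sum of interactions $v$ and a sum of column differences $u$ such that $h(\theta)=\operatorname{out}(\theta v,0,u)$ is nondecreasing on $[0,1]$ and $h(1/2)<h(1)$.*

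*Proof.* It suffices to find $v\in\mathcal I$ and $u\in\mathcal D$. Both generating sets are closed under negation, so we can then clear denominators.

*Plain model.* If some $v\in\mathcal I$ has $v_L>0$ and $v_F\ge0$, take $u=0$. Then $h(\theta)=\theta v_L$.

Otherwise, since $\mathcal I\ne\{0\}$, some $v\in\mathcal I$ has $v_F>0$ and $v_L\le0$. It spans a line $z_L=-\lambda z_F$ with $\lambda\ge0$. As $\Gamma$ is not $\lambda$-competitive, $\mathcal D=\mathbb Q^2$. Take $u=(v_L-1,v_F)$. Then $h(\theta)=v_L-1$ for $\theta<1$, and $h(1)=v_L$.

*Incentive model.* Choose $v\in\mathcal I$ with $v_W>0$. If $v_L>0$, take $u=0$. Then $h(\theta)=\theta\min(v_L,v_W)$.

Otherwise $v_F>-v_L\ge0$, so $v$ spans a line $z_L=-\lambda z_F$ with $\lambda\in[0,1)$. Again $\mathcal D=\mathbb Q^2$. Take $u=(-v_F,v_F)$. Then $h(\theta)=\theta v_W-v_F$. ∎

*Proof of Theorem 7.* For a configuration $(\mu,j)$, draw $(a,b)$ and $(a',b')$ independently from $\mu$. Then $G(\mu)-G(\mu^L\otimes\mu^F)$ is half the expected interaction. Similarly, $G(\mu^L,j)-G(\mu^L\otimes\mu^F)$ is the expectation of $G(a,j)-G(a,b')$. Hence every scenario has $\alpha-\beta\in\mathcal I$ and $\gamma-\beta\in\mathcal D$.

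Suppose $\Gamma$ is easy. By Lemma 2, it suffices to show $\operatorname{out}(\alpha,\beta,\gamma)\le\operatorname{out}(\beta,\gamma)$. Translate so that $\beta=0$.

- In the $\lambda$-competitive cases, all three points lie on the line $z_L=-\lambda z_F$. For the stated ranges of $\lambda$, subsets of this line have $\operatorname{out}(Z)=-\lambda f(Z)$. Adding $\alpha$ cannot increase this.
- If $\mathcal I=\{0\}$, then $\alpha=\beta$.
- In the incentive model with separable welfare, $\alpha_W=\beta_W$. Adding $\alpha$ leaves $\max z_W$ unchanged and cannot decrease $\max z_F$.

Now suppose $\Gamma$ is not easy, and take $v,u$ from Lemma 8. We build a scenario as follows.

- For each interaction in $v$, use four battlefields with $\mu$ uniform on $\{(a,b),(a',b')\}$ and defaults $b,b,b',b'$. Together they add that interaction to $N(\alpha-\beta)$ and nothing to $N(\gamma-\beta)$.
- For each column difference in $u$, use one battlefield with $\mu$ concentrated on $(a,b)$ and default $b'$. It adds that difference to $N(\gamma-\beta)$ and nothing to $N(\alpha-\beta)$.
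- Equalize the multiplicities using battlefields with $\mu$ concentrated on some $(a,b)$ and default $b$.

Then $\alpha-\beta=v/N$ and $\gamma-\beta=u/N$, so
$$\operatorname{out}(\alpha,\beta,\gamma)-\operatorname{out}(\beta,\gamma)=\frac{h(1)-h(0)}N>0.$$
Thus $s_\Gamma(c)<c$ for $c=\operatorname{out}(\alpha,\beta,\gamma)$, and Theorems 4 and 5 apply. ∎

### 5.1 Hardness for perfect matchings

The classification persists in a setting close to Permuted Matching. Let all local actions be $0$ or $1$. In a *matching game*, each player has a bipartite graph, and each battlefield is assigned its own edge in each graph. A player chooses a perfect matching of its graph, and plays $1$ exactly on the battlefields whose edges it uses.

**Theorem 9.** *In the plain or incentive model, let $\Gamma$ be a template of $2\times2$ games that is not easy. For some $\epsilon>0$, it is NP-hard to approximate the Stackelberg value of matching $\Gamma$-games within additive error $\epsilon$.*

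*Proof.* A *$k$-switch* consists of two vertices joined by $k$ internally disjoint paths of the same odd length, at least $3$. It is bipartite and has exactly $k$ perfect matchings, which we call states. State $i$ uses the odd-numbered edges of path $i$ and the even-numbered edges of every other path. Long paths therefore supply any number of edges indicating "the state is $i$" or its negation. An isolated edge and the middle edge of a three-edge path supply the constants $1$ and $0$.

Given a 3-CNF formula with $n$ clauses, it is NP-hard to distinguish whether it is satisfiable or every assignment violates at least $n/10$ clauses [13]. Give the leader a $2$-switch for each variable, and let $p_\ell$ indicate that literal $\ell$ is true. Give the follower a $5$-switch for each clause $C$. Its states are the three literals of $C$ and the symbols $0$ and $*$, with indicators $q_{C,\cdot}$.

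For a local game $G$, let $\Delta=G(1,1)+G(0,0)-G(1,0)-G(0,1)$. Its interactions are $0$ and $\pm\Delta$. For $p,q\in\{0,1\}$,
$$G(p,q)+G(1-p,0)+G(0,1-q)=\text{const}+pq\,\Delta,$$
$$G(1-p,q)+G(p,0)+G(1,1-q)=\text{const}-pq\,\Delta.$$
Also, up to a constant, $G(a,q)$ and $G(a,1-q)$ equal $q$ times a column difference of either sign. Take $v,u,h$ from Lemma 8. Using $O(n)$ battlefields, padded with constant ones to equalize the multiplicities, we obtain the payoff
$$U=z+\frac1N\sum_C\Big(q_{C,*}\,u+\sum_{\ell\in C}p_\ell\,q_{C,\ell}\,v\Big),$$
where $z$ is a known constant and $N=O(n)$.

Given a commitment, let $\theta_C=\max_{\ell\in C}\Pr[p_\ell=1]$. The follower's switches are independent, so by additivity the commitment is worth $z_L+\frac1N\sum_Ch(\theta_C)$. If the formula is satisfiable, then $\mathrm{Val}=z_L+nh(1)/N$.

In the other case, set a variable to true exactly when its probability exceeds $1/2$. At least $n/10$ clauses are violated, and each of them has $\theta_C\le1/2$. So $\mathrm{Val}$ is smaller by at least $n(h(1)-h(1/2))/(10N)$, which is bounded below by a positive constant. ∎

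## References

[1] A. Ahmadinejad, S. Dehghani, M. Hajiaghayi, B. Lucier, H. Mahini, S. Seddighin. From duels to battlefields: Computing equilibria of Blotto and other games. AAAI 2016.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. J. ACM, 1998.

[3] M. Bellare, O. Goldreich, M. Sudan. Free bits, PCPs, and nonapproximability: Towards tight results. SIAM J. Comput., 1998.

[4] A. Blum, N. Haghtalab, M. Hajiaghayi, S. Seddighin. Computing Stackelberg equilibria of large general-sum games. arXiv:1909.03319, 2019.

[5] P. Briest, S. Khanna. Improved hardness of approximation for Stackelberg shortest-path pricing. arXiv:0910.0110, 2009.

[6] J. Čermák, B. Bošanský, K. Durkota, V. Lisý, C. Kiekintveld. Using correlated strategies for computing Stackelberg equilibria in extensive-form games. AAAI 2016.

[7] P. Chalermsook, B. Laekhanukit, D. Nanongkai. Stackelberg pricing is hard to approximate within $2-\epsilon$. arXiv:0910.0443, 2009.

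[8] V. Conitzer, D. Korzhyk. Commitment to correlated strategies. AAAI 2011.

[9] V. Conitzer, T. Sandholm. Computing the optimal strategy to commit to. EC 2006.

[10] S. Dobzinski, J. Vondrák. From query complexity to computational complexity. STOC 2012.

[11] U. Feige. A threshold of $\ln n$ for approximating set cover. J. ACM, 1998.

[12] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*, Chapter 6. Springer, 1988.

[13] J. Håstad. Some optimal inapproximability results. J. ACM, 2001.

[14] N. Immorlica, A. T. Kalai, B. Lucier, A. Moitra, A. Postlewaite, M. Tennenholtz. Dueling algorithms. STOC 2011.

[15] D. Korzhyk, V. Conitzer, R. Parr. Security games with multiple attacker resources. IJCAI 2011.

[16] J. Letchford, V. Conitzer, K. Munagala. Learning and approximating the optimal strategy to commit to. SAGT 2009.

[17] G. P. McCormick. Computability of global solutions to factorable nonconvex programs: Part I. Math. Programming, 1976.

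[18] H. Moulin, J.-P. Vial. Strategically zero-sum games. Int. J. Game Theory, 1978.

[19] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? STOC 2008.

[20] R. Raz. A parallel repetition theorem. SIAM J. Comput., 1998.

[21] N. Sugishita, M. Carvalho. Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126, 2025.

[22] J. Vondrák. Symmetry and approximability of submodular maximization problems. SIAM J. Comput., 2013.

[23] H. Xu. The mysteries of security games: Equilibrium computation becomes combinatorial algorithm design. EC 2016.

## A Thresholds for Security Games

At each target, the leader chooses whether to cover it ($p=1$) and the follower chooses whether to attack it ($q=1$). An attack on an uncovered target succeeds. A target with positive rational values $(\ell,\tau)$ pays $(0,\tau)$ if an attack on it succeeds, and $(\ell,0)$ otherwise.

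**Theorem 10.** *Let $\rho>1$ be rational, and let $\Gamma$ consist of targets with $\tau_i\le\ell_i\le\rho\tau_i$.*

1. *In the plain model, the algorithm of Section 3 earns at least $\mathrm{Val}/\rho$. For the template with targets $(\rho,1)$ and $(1,1)$, achieving any larger constant ratio is NP-hard.*
2. *In the incentive model, its additive error is at most $g=\frac14\sum_i(\ell_i-\tau_i)$. For every such template with $g>0$, achieving any smaller constant error is NP-hard.*

*Proof.* For part 1, let $S=\sum_i\tau_i$. In any scenario, each $z\in\{\alpha,\beta,\gamma\}$ satisfies $S-z_F\le z_L\le\rho(S-z_F)$. Hence
$$\operatorname{out}(\beta,\gamma)\ge S-f(\beta,\gamma)\ge S-f(\alpha,\beta,\gamma)\ge\operatorname{out}(\alpha,\beta,\gamma)/\rho,$$
and Lemma 2 gives the guarantee.

For hardness, fix a small rational $\xi>0$. On a $1-\xi$ fraction of each type of target, let the leader cover nothing. There, $\mu$ attacks only the targets of type $(1,1)$, and the default attacks only those of type $(\rho,1)$. On the remaining targets, let $\mu$ be uniform on $\{(0,1),(1,0)\}$ and let the default attack. Then $\alpha_F=\gamma_F>\beta_F$, so
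$$\operatorname{out}(\alpha,\beta,\gamma)\ge\alpha_L\ge(1-\xi)\rho,\qquad \operatorname{out}(\beta,\gamma)=\gamma_L\le1+\xi\rho.$$
Theorem 4, with $\xi$ sufficiently small, gives the claim.

For part 2, the welfare at a target is $\ell-(\ell-\tau)q(1-p)$. Therefore
$$\alpha_W-\beta_W=\frac1N\sum_e(\ell_e-\tau_e)\operatorname{Cov}_{\mu_e}(p,q)\le g.$$
Adding $\alpha$ to $\{\beta,\gamma\}$ raises $\operatorname{out}$ by at most $\max(0,\alpha_W-\beta_W)$, so Lemma 2 gives the guarantee.

For hardness, take $N=2$ and let every $\mu_e$ be uniform on $\{(0,0),(1,1)\}$. Give the two copies of each target opposite defaults. Then $\gamma=\beta$, $\alpha_F<\beta_F$ and $\alpha_W-\beta_W=g$. Thus $\operatorname{out}(\alpha,\beta,\gamma)-\operatorname{out}(\beta,\gamma)=g$, and Theorem 4 applies. ∎
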